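\documentclass[aps,pre,onecolumn,amsmath]{revtex4}

\usepackage{amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Total Losses and Their Long-Range Correlations\\ on a Critically Loaded Line of Brownian Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $n$ identical finite buffers connected in series, in the continuum (Brownian) description of packet traffic. Each node has a deterministic output link and receives the output of the preceding node together with independent fresh traffic of a common variance. Every link is loaded exactly to capacity. We prove that the total stationary loss rate is then $\exp[\Theta(\sqrt{\ln n})]$ times that of one buffer, which is less than any power of $n$ and more than any power of $\ln n$. These losses are collective. Up to factors $\exp[O(\sqrt{\ln n})]$, their variance during a time $t\ge1$, measured in single-buffer relaxation times, is $t\min(t,n)$. The long-time correlation coefficient of the losses at two nodes is nonnegative, and its average over all pairs of nodes decays more slowly than any power of $n$, if at all.
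\end{abstract}

\maketitle

\section{Introduction}

Large networks are usually analyzed by assembling simple descriptions of their nodes. This is safe when the nodes fluctuate almost independently. However, driven systems with a conservation law and a threshold, such as running sandpiles \cite{HK}, can develop correlations on the scale of the whole system. A packet network has both ingredients: data is conserved while it is forwarded, and it is discarded only when a buffer is full.

Stepanenko, Constantinou, Yurkevich and Lerner \cite{SCYL}, following their discrete model \cite{YLSC}, described one buffer by a diffusion between two walls. At critical load they found that the correlator of losses decays as the inverse square root of time, until the queue has had time to diffuse across the buffer. They pointed out that the idleness of an output link shapes the traffic offered to the next buffer, and they left two questions for future work. How are losses correlated along a sequence of buffers? Can a local overload cause an abrupt rise of losses elsewhere?

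In this paper we take up both questions for a line of $n$ such nodes, which we call a route. Each node receives everything sent by its predecessor, together with an independent Brownian stream of fresh traffic. The buffers have the same size, the fresh streams have the same variance, and the capacity of each link equals the mean traffic offered to the route up to that link. There is no feedback to the sources.

In natural units an isolated critical buffer loses data at rate $1/2$, so $n$ independent buffers would lose it at rate $n/2$. We show that the total loss rate $\nu_n$ of the route instead obeys
\begin{equation}
 e^{c\sqrt{\ln n}}\le \nu_n\le e^{C\sqrt{\ln n}}
\label{main}
\end{equation}
for all large $n$ (Theorem~\ref{t:mean}). Here and below $c$ and $C$ are positive absolute constants, which may change from line to line. The gain comes from idleness: data lost upstream leaves spare capacity on every later link. If this spare capacity arrived at a steady rate, overflow would be exponentially rare in $\nu_n$, and one would expect $\nu_n$ to be of order $\ln n$. The lower bound in (\ref{main}) shows that this estimate also fails.

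The remaining losses are strongly correlated. Up to powers of $\nu_n$, the variance of the total loss grows as $t^2$ from the relaxation time of one buffer to a time $n$ times longer (Theorem~\ref{t:var}). The long-time correlation coefficient between two nodes, averaged over all pairs, is at least $c\nu_n^{-6}$ (Theorem~\ref{t:corr}). Hence no decaying power of the distance bounds these correlations. Even so, an arbitrarily large overload of one node cannot raise the mean loss rate of all the later nodes together above $\nu_n$.

Single-node formulas have been used as an input to a model of congestion in heterogeneous networks \cite{SYCL}. Long lines with losses have been analyzed when the service is random and all traffic enters at the first node \cite{MS}. For tandem queues with intermediate inputs, which are closer to our model, exact tail asymptotics are known for two or three infinite buffers \cite{MR,DDZ}. We know of no earlier determination of the growth of losses, or of the range of their correlations, on a long critical route with such inputs.

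The proof of (\ref{main}) uses the familiar representation of queues in series by optimal paths (see, e.g., \cite{GW}). Here the path is monotone and collects the white noise lying on one side of it. The order of its optimal weight follows from the upright matching theorem of Shor, Leighton--Shor and Rhee--Talagrand \cite{Shor,LS,RT,CS}. Losses depend on a finer quantity, the length that the \emph{first step} of the path reaches with polynomially small probability. We determine it in Proposition~\ref{p:step}. The closest work in method is that of Otto, Palmieri and Wagner \cite{OPW} and of Dembin, Elboim and Peled \cite{DEP} on elastic curves in a Brownian potential. From them we take the idea of combining an exact symmetry of the noise with a self-consistent concentration estimate, and from \cite{OPW} the use of ordering and rounding across dyadic scales. Our paths have no elastic energy, so their stiffness has to be extracted from the noise itself.

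\section{The Model}

Node $k$ consists of a buffer of size $1$ and an output link of constant capacity $r_k^{\rm out}$. It receives the output of node $k-1$ and fresh traffic of mean rate $r_k^{\rm in}$. As in Ref.~\cite{SCYL}, the fluctuations of the fresh traffic are described by a Brownian motion $B_k$. The $B_k$ are independent, and we choose the unit of time so that they are standard. For any process $X$ we write $X(s,t]=X(t)-X(s)$.

Let $Q_k$ be the content of the buffer, $L_k$ the cumulative loss, and $I_k$ the cumulative idleness, that is, the unused capacity. The link carries the amount $r_k^{\rm out}(t-s)-I_k(s,t]$ during $(s,t]$. Therefore
\begin{equation}
 dQ_k=a_k\,dt+dB_k-dI_{k-1}+dI_k-dL_k ,
\label{model}
\end{equation}
where $a_k=r_k^{\rm in}+r_{k-1}^{\rm out}-r_k^{\rm out}$, $r_0^{\rm out}=0$ and $I_0=0$. We require that $0\le Q_k\le1$, that $I_k$ and $L_k$ be continuous and nondecreasing, and that they grow only when $Q_k=0$ and $Q_k=1$, respectively. These conditions determine the processes node by node \cite{KLRS}, and we take them as the definition of the model. Until Sec.~\ref{s:disc} the load is critical: $a_k=0$ for all $k$.

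With $\Lambda_n=\sum_{k\le n}L_k$ and $Y_n=\sum_{k\le n}Q_k$, summation of (\ref{model}) gives the conservation law
\begin{equation}
 \Lambda_n(s,t]=\sum_{k\le n}B_k(s,t]+I_n(s,t]-I_0(s,t]-Y_n(s,t] .
\label{cons}
\end{equation}
We keep $I_0$ here because we shall sometimes feed idleness into the head of a route. The following comparison principle is standard \cite{KLRS}.

\begin{lemma}\label{l:comp}
Let two buffers have continuous net inputs $X,X'$ with $X-X'$ nondecreasing, and let $Q\ge Q'$ initially. Suppose that the second has size $1$ and the first has size $1$ or $\infty$. Then $Q\ge Q'$ and $dI\le dI'$ at all later times. If both have size $1$, then also $dL\ge dL'$.
\end{lemma}

\begin{proof}
The difference $\Delta=Q-Q'$ is continuous and of bounded variation, and
$d\Delta=d(X-X')+dI-dI'-dL+dL'$. Where $\Delta<0$ we have $dI'=dL=0$, hence $d\Delta\ge0$. So $\Delta$ never becomes negative. The measure $d\Delta$ vanishes on the level set $\{\Delta=0\}$. On $\{Q=0\}$ this gives $dI'=dI+d(X-X')$. For equal sizes, on $\{Q'=1\}$ it gives $dL=dL'+d(X-X')$.
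\end{proof}

Less idleness at one node means more input to the next, so these inequalities propagate along a route.

Call a unit time interval a \emph{drop} of node $k$ if $B_k$ decreases across it by at least $2$. A buffer holding at most $2$ at the start of a drop becomes empty during it. Now start one copy of the route full and another empty, with the same noise. Once their first $k-1$ nodes agree, node $k$ agrees by the end of its next drop. The time $\tau_n$ needed for $n$ nodes to agree is thus at most a sum of $n$ independent geometric variables, and
\begin{equation}
 \Prob(\tau_n>t)\le e^{Cn-ct}.
\label{couple}
\end{equation}
Sending the starting time to $-\infty$ yields a unique stationary regime. The same construction works with constant drifts. Unless a starting state is specified, the route is stationary. By (\ref{cons}),
\begin{equation}
 \nu_n\equiv\sum_{k\le n}\lambda_k=\E I_n(0,1],\qquad\text{where}\quad \lambda_k\equiv\E L_k(0,1].
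\end{equation}
For an isolated buffer It\^o's formula gives $2\,dL=dt+2Q\,dB-d(Q^2)$. Hence $\lambda_1=1/2$, and $L_1(0,t]$ has all moments.

To \emph{cut} the route after node $i$ means to delete $dI_i$ from the equation of node $i+1$. The nodes after the cut form a copy of the original route that is independent of $B_1,\dots,B_i$. By Lemma~\ref{l:comp}, cutting increases their contents and losses and decreases their idleness. In particular, each $L_k$ is dominated by the loss of an isolated buffer, and $\lambda_k$ is nonincreasing in $k$. It follows that
\begin{equation}
 \nu_n-\nu_{n-m}\le m\nu_n/n\qquad(0\le m\le n).
\label{concave}
\end{equation}

We next describe how the queues select a path. Let $\beta_1,\beta_2,\dots$ be independent standard Brownian motions starting from zero. A \emph{path} for $(m,T)$ is a sequence $\gamma=(s_1,\dots,s_m)$ with $0\le s_1\le\dots\le s_m\le T$. Its weight and the optimal weight are
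\begin{equation}
 W(\gamma)=\sum_{k\le m}\beta_k(s_k),\qquad Z(m,T)=\max_\gamma W(\gamma).
\end{equation}

Take $m$ consecutive nodes with \emph{infinite} buffers during the time interval $[-H,0]$. Number them backwards, so that $r=1$ is the last node. Let $\beta_r(s)$ be the increment of the noise of node $r$ over $(-s,0]$, and let $J(s)$ be the idleness entering the block during $(-s,0]$. Put $\sigma_0=0$, and let $\sigma_r$ be the first $s\ge\sigma_{r-1}$ such that node $r$ is empty at time $-s$. Thus $\sigma_1$ is the age of the current busy period of the last node.

\begin{lemma}\label{l:path}
If $\sigma_m\le H$, then $\sigma=(\sigma_1,\dots,\sigma_m)$ maximizes $W(\gamma)-J(s_m)$ over the paths for $(m,H)$. In particular, $\sigma$ is optimal for $(m,\sigma_m)$ and $W(\sigma)\ge J(\sigma_m)$. The content of the last node at time $0$ is at most $\beta_1(\sigma_1)$.
\end{lemma}

\begin{proof}
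Let $q_r(s)$ be the content of node $r$ at time $-s$ and $J_r(s)$ its idleness during $(-s,0]$, with $J_{m+1}=J$. Equation (\ref{model}) reads
$q_r(0)=q_r(s)+\beta_r(s)-J_{r+1}(s)+J_r(s)$. Taking $r=1$ and $s=\sigma_1$ gives the last claim. Taking $s=s_r$ and summing over $r$, with $s_0=0$, gives
\begin{equation*}
 \sum_r q_r(0)-\bigl[W(\gamma)-J(s_m)\bigr]
 =\sum_r\bigl[q_r(s_r)+J_r(s_r)-J_r(s_{r-1})\bigr].
\end{equation*}
The right side is nonnegative, and it vanishes for $\gamma=\sigma$. The remaining claims follow because $J$ is nondecreasing and $\sum_rq_r(0)\ge0$.
\end{proof}

Finally we list four facts about Gaussian noise. A \emph{shift} $h=(h_k)$ adds $\int_0^sh_k$ to $\beta_k(s)$, and $\|h\|^2=\sum_k\int h_k^2$. A functional is $\ell$-Lipschitz if every shift changes it by at most $\ell\|h\|$. It is \emph{increasing} if no shift $h\ge0$ decreases it.

\begin{enumerate}
\item[(G1)] If $F$ is $\ell$-Lipschitz, then $\Prob(|F-\E F|>x)\le2e^{-x^2/2\ell^2}$ and $\Var F\le\E\|\nabla F\|^2\le\ell^2$.
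\item[(G2)] If $\Prob(\mathcal A)\ge1/2$, then with probability at least $1-e^{-r^2/2}$ the noise is obtained from a member of $\mathcal A$ by a shift with $\|h\|\le r$.
\item[(G3)] If $0\le F\le1$ and $F^h$ is $F$ evaluated on the shifted noise, then $\E F\ge e^{-\|h\|^2}(\E F^h)^2$.
\item[(G4)] Two square integrable increasing functionals have nonnegative covariance.
\end{enumerate}
The first two are the Gaussian concentration, Poincar\'e and isoperimetric inequalities. The third is the Cameron--Martin formula combined with the Cauchy--Schwarz inequality. See \cite{Bog} for all three. The fourth follows from Harris's inequality \cite{Harris} on conditioning on the increments over a dyadic grid and refining the grid.

\section{Statistics of busy periods}

By Lemma~\ref{l:path}, a long busy period is a long first step of an optimal path. In this section we estimate that step.

For fixed $(m,T)$ the optimal path is almost surely unique, because $W$ is a continuous Gaussian process on a compact set whose increments have nonzero variance \cite[Lemma 2.6]{KP}. We denote this path by $\gamma^{m,T}=(s_k^{m,T})$. Inequalities between paths, and the operations $\vee$ and $\wedge$, are understood coordinatewise.

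\begin{lemma}\label{l:order}
Fix $(k,T)$. Almost surely, every optimal path $(s_1,\dots,s_m)$ with $m\ge k$, for any time horizon, satisfies
\begin{equation*}
 s_k\le T\ \Rightarrow\ (s_1,\dots,s_k)\le\gamma^{k,T},\qquad
 s_k\ge T\ \Rightarrow\ (s_1,\dots,s_k)\ge\gamma^{k,T}.
\end{equation*}
The coordinates of $\gamma^{k,T}$ are increasing functionals of the noise.
\end{lemma}

\begin{proof}
The path $\gamma'=(s_1,\dots,s_k)$ is optimal for $(k,s_k)$. With $\gamma=\gamma^{k,T}$ we have
\begin{equation*}
 W(\gamma\vee\gamma')+W(\gamma\wedge\gamma')=W(\gamma)+W(\gamma').
\end{equation*}
If $s_k\le T$, then $W(\gamma\wedge\gamma')\le W(\gamma')$. So $\gamma\vee\gamma'$ is optimal for $(k,T)$ and equals $\gamma$. The other case is symmetric.

The same identity shows that a largest optimal path always exists, and we use it to define $\gamma^{k,T}$ for every noise. Let $W^h$ and $\gamma^h$ be the weight and the optimal path after a shift $h\ge0$. Then
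$W^h(\gamma\vee\gamma^h)-W^h(\gamma^h)\ge W(\gamma)-W(\gamma\wedge\gamma^h)\ge0$, so $\gamma^h\ge\gamma$.
\end{proof}

By Brownian scaling,
\begin{equation}
 \E Z(m,T)=\mu_m\sqrt T,\qquad \mu_m\equiv\kappa_m\sqrt m .
\end{equation}
The sequence $\mu_m$ is nondecreasing, with $\mu_0=0$ and $\mu_1>0$.

We use the upright matching theorem \cite{Shor,LS,RT,CS} in the following form. Give independent fair signs to $N$ independent uniform points in the unit square. Let $U_N$ be the largest sum of signs in a set $\{x\le f(y)\}$ with $f$ nondecreasing. (By Hall's theorem, this is the number of plus points left unmatched in the matching formulation.) Then $\E U_N$ lies between two constant multiples of $\sqrt N(\ln N)^{3/4}$. The next lemma translates this into our setting.

\begin{lemma}\label{l:kappa}
For all $m\ge1$ we have $c(\ln 2m)^{3/4}\le\kappa_m\le C(\ln 2m)^{3/4}$.
\end{lemma}

\begin{proof}
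It suffices to treat large $m$. Take $N=\lceil m^2\ln m\rceil$ and make the number of points Poisson with mean $N$, which changes $\E U_N$ by at most $\sqrt N$. Divide the square into $m$ horizontal strips. The sum of the signs in strip $k$ to the left of $s$ is a compound Poisson process in $s$. By strong approximation \cite{KMT}, it can be coupled to $\sqrt{N/m}\,\beta_k(s)$ with mean uniform error $O(\ln m)$, independently for different strips.

Replacing $f$ on each strip by its infimum there changes the set only within $3m$ cells of the $m\times m$ grid. The largest number of points in a cell has mean $O(\ln m)$. Hence $|\E U_N-\sqrt N\kappa_m|\le Cm\ln m$, that is, $\kappa_m=\E U_N/\sqrt N+O(\sqrt{\ln m})$.
\end{proof}

We now show that a large $\kappa_m$ makes paths stiff. For a path for $(m,1)$, define its lag at time $\theta$ and its distance from the diagonal by
\begin{equation}
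 d_\gamma(\theta)=\theta-\frac{\#\{k:s_k<\theta\}}{m},\qquad
 D(\gamma)=\int_0^1|d_\gamma(\theta)|\,d\theta .
\end{equation}
The area between two paths satisfies
\begin{equation}
 \sum_k|s_k-s_k'|=m\int_0^1|d_\gamma-d_{\gamma'}|\,d\theta\le m\bigl[D(\gamma)+D(\gamma')\bigr].
\label{area}
\end{equation}

\begin{lemma}\label{l:stiff}
Write $\kappa=\kappa_m$ and $Z=Z(m,1)$. For every $\varepsilon\ge\kappa^{-2/3}$ and $\theta\in[0,1]$ there is a random variable $\Xi\ge0$ with $\E\Xi\le C\kappa\varepsilon^2$ such that, simultaneously for all paths $\gamma$,
\begin{equation}
 \kappa\varepsilon\bigl[D(\gamma)+d_\gamma(\theta)_+\bigr]\le 6\,\frac{Z-W(\gamma)}{\sqrt m}+\Xi .
\label{stiff}
\end{equation}
Moreover, $\bar D\equiv\E D(\gamma^{m,1})\le C\kappa^{-2/3}$.
\end{lemma}

\begin{proof}
If $\varepsilon>1/4$, then (\ref{stiff}) holds with $\Xi=8\kappa\varepsilon^2$. If $\kappa<8$, the bound on $\bar D$ is trivial. So assume $\varepsilon\le1/4$, which implies $\kappa\ge8$, and write $\mu=\mu_m$.

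\emph{Step 1: a maximal inequality.} Let $X_u$ be $\sqrt m$-Lipschitz functionals that are monotone in $u$ and have means in $[0,\mu]$. The parameter runs over a finite set, or over a closed interval on which the mean is continuous. Split its range into at most $\kappa+1$ intervals, on each of which the mean varies by at most $\sqrt m$. On each interval $X_u$ is bounded by its value at one end. Applying (G1) at these ends gives
\begin{equation}
 \E\sup_u(X_u-\E X_u)_+\le\eta,\qquad\eta\equiv C\sqrt{m\ln\kappa}.
\label{maximal}
\end{equation}

\emph{Step 2: regularity of $\mu_i$.} For $i+j\le m$, splitting a path at an intermediate time gives
\begin{equation*}
 Z(i+j,1)=\max_{u}\Bigl[Z(i,u)+\max_{u\le s_{i+1}\le\dots\le s_{i+j}\le1}\ \sum_{k=i+1}^{i+j}\beta_k(s_k)\Bigr].
\end{equation*}
The two terms are monotone in $u$ and have means $\mu_i\sqrt u$ and $\mu_j\sqrt{1-u}$. By (\ref{maximal}),
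$0\le\mu_{i+j}-(\mu_i^2+\mu_j^2)^{1/2}\le2\eta$. Thus $g(i)=\mu_i^2-i\mu^2/m$ satisfies
\begin{equation*}
 0\le g(i+j)-g(i)-g(j)\le4\mu\eta,\qquad g(0)=g(m)=0 .
\end{equation*}
Let $i$ maximize $g$ on $\{0,\dots,m\}$. If $2i\le m$, then $2g(i)\le g(2i)\le g(i)$, so $g(i)\le0$. Otherwise $g(i)\le g(2i-m)+g(m-i)+4\mu\eta\le4\mu\eta$, because $g(2i-m)\le g(i)$ and $g(m-i)\le-g(i)$. Consequently, for all $i\le m$,
\begin{equation}
 \mu_i\sqrt\theta\le\frac12\Bigl(\mu\theta+\frac{\mu_i^2}{\mu}\Bigr)
 \le\mu\theta-\frac\mu2\Bigl(\theta-\frac im\Bigr)+2\eta .
\label{regular}
\end{equation}

\emph{Step 3: weakening the noise before time $\theta$.} Put
\begin{equation}
 W'(\gamma)=\sum_k\beta_k(s_k\wedge\theta),\qquad Z_\varepsilon=\max_\gamma\bigl[W(\gamma)-\varepsilon W'(\gamma)\bigr].
\end{equation}
We can write $\beta_k(s)-\varepsilon\beta_k(s\wedge\theta)=\chi_\varepsilon\hat\beta_k(\psi(s))$, where the $\hat\beta_k$ are independent standard Brownian motions. Here $\chi_\varepsilon^2=1-2\varepsilon\theta+\varepsilon^2\theta$, and $\psi$ is the bijection of $[0,1]$ with slope $(1-\varepsilon)^2/\chi_\varepsilon^2$ before $\theta$ and slope $1/\chi_\varepsilon^2$ after it. Since $\psi$ maps paths to paths,
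\begin{equation}
 \E Z_\varepsilon=\chi_\varepsilon\mu\le\mu(1-\varepsilon\theta+\varepsilon^2/2).
\label{tilt}
\end{equation}
The maximizer is $\gamma_\varepsilon=\psi^{-1}(\hat\gamma)$, where $\hat\gamma$ has the law of $\gamma^{m,1}$.

Let $1_\gamma$ be the indicator of $\{(k,s):s<s_k\}$. The gradient of $Z-Z_\varepsilon$ is $1_{\gamma^{m,1}}-(1-\varepsilon1_{s<\theta})1_{\gamma_\varepsilon}$. Its squared norm is at most twice the area between the two maximizers plus $2\varepsilon^2m$. Since $|\psi(s)-s|\le C\varepsilon$, (\ref{area}) and (G1) give
\begin{equation}
 \Var(Z-Z_\varepsilon)\le Cm(\bar D+\varepsilon).
\label{tiltvar}
\end{equation}

\emph{Step 4: the cost of a lag.} If exactly $i$ coordinates of $\gamma$ are smaller than $\theta$, then
\begin{equation*}
 W(\gamma)\le Z_\varepsilon+\varepsilon X_i,\qquad X_i\equiv Z(i,\theta)+\sum_{k=i+1}^m\beta_k(\theta).
\end{equation*}
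The $X_i$ are nondecreasing in $i$ and $\sqrt m$-Lipschitz, with means $\mu_i\sqrt\theta$. Subtract this inequality from $Z$ and use (\ref{regular}) and (\ref{tilt}). The terms $\varepsilon\mu\theta$ cancel, and we get
\begin{equation}
 \kappa\varepsilon\, d_\gamma(\theta)_+\le2\,\frac{Z-W(\gamma)}{\sqrt m}+\Xi_\theta ,
\label{lag}
\end{equation}
where
\begin{equation*}
 \frac{\sqrt m}{2}\,\Xi_\theta=\frac{\mu\varepsilon^2}{2}+2\varepsilon\eta
 +\bigl|Z-Z_\varepsilon-\E(Z-Z_\varepsilon)\bigr|+\varepsilon\max_i(X_i-\E X_i)_+ .
\end{equation*}
We have $\sqrt{\ln\kappa}\le C\kappa^{1/3}\le C\kappa\varepsilon$. So (\ref{maximal}) and (\ref{tiltvar}) give, uniformly in $\theta$,
\begin{equation}
 \E\Xi_\theta\le C\kappa\varepsilon^2+C(\bar D+\varepsilon)^{1/2}.
\label{xi}
\end{equation}

Now replace $s_k$ by $1-s_{m+1-k}$ and $\beta_k(s)$ by $\beta_{m+1-k}(1-s)-\beta_{m+1-k}(1)$. This preserves $Z-W(\gamma)$ and the law of the noise. It turns $d_\gamma(\theta)$ into $-d_\gamma(1-\theta)$ for all but finitely many $\theta$. Integrate (\ref{lag}) and its reflected version over $\theta$, and add (\ref{lag}) at the given $\theta$. This proves (\ref{stiff}) with a variable $\Xi$ whose mean obeys (\ref{xi}).

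Finally take $\gamma=\gamma^{m,1}$ and $\varepsilon=\kappa^{-2/3}$, so that $\kappa\varepsilon=\varepsilon^{-1/2}$. We obtain $\bar D\le C\varepsilon+C[\varepsilon(\bar D+\varepsilon)]^{1/2}$, whence $\bar D\le C\kappa^{-2/3}$. For every $\varepsilon\ge\kappa^{-2/3}$ the last term in (\ref{xi}) is therefore at most $C\sqrt\varepsilon\le C\kappa\varepsilon^2$.
\end{proof}

On the scale of $2^j$ coordinates the path thus deviates from a straight line by a relative amount $O(j^{-1/2})$. The sum of $j^{-1/2}$ over the dyadic scales up to $n$ is of order $\sqrt{\ln n}$, which is the origin of (\ref{main}). We now show that deviations on all scales can add up in this way at a polynomial cost in probability, and that they cannot do much better.

\begin{proposition}\label{p:step}
For every $T>0$ the following bounds hold.

(a) If $n\ge2$ and $1\le m\le n$, then
$\Prob\bigl(s_1^{m,T}>(T/m)\,e^{C\sqrt{\ln n}}\bigr)\le n^{-5}$.

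(b) If $m$ is large enough, then
$\Prob\bigl(s_1^{m,T}\ge(T/m)\,e^{c\sqrt{\ln m}}\bigr)\ge m^{-C}$.
\end{proposition}

\begin{proof}[Proof of (a)]
By Lemma~\ref{l:order} we may round $m$ down to a power of two, $m=2^{j_*}$, at the cost of a factor $2$. Put $p=\lceil\sqrt{\log_2n}\,\rceil$, so that $j_*\le p^2$.

First fix times $0<T_1\le\dots\le T_{j_*}$ and numbers $\theta_j\in[0,1]$. Let $\gamma_j=\gamma^{2^j,T_j}$, let $e_j$ be the value of $D+d(\theta_j)_+$ on the rescaled path $\gamma_j/T_j$, and let $\mathcal E=\sum_je_j$. We claim that
\begin{equation}
 \Prob(p\,\mathcal E\ge x)\le e^{-cx}\qquad\text{for }x\ge Cp^2 .
\label{joint}
\end{equation}

Put $w=C\sqrt p$, with $C$ so large that $w\ge\kappa_{2^j}^{1/3}$ for all $j\le j_*$. Lemma~\ref{l:kappa} allows this. Apply Lemma~\ref{l:stiff}, rescaled to $(2^j,T_j)$, with $\varepsilon=w/\kappa_{2^j}$. The resulting variables $\Xi_j$ satisfy
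\begin{equation*}
 \sum_j\E\Xi_j\le Cw^2\sum_{j\le p^2}j^{-3/4}\le Cwp .
\end{equation*}
Hence, for a suitable $C$, the event $\mathcal A=\{\sum_j\Xi_j\le Cwp\}$ has probability at least $1/2$.

Suppose that the noise is obtained from some $\beta^0\in\mathcal A$ by a shift with $\|h\|\le r$. Mark the quantities belonging to $\beta^0$ by a superscript $0$. By (\ref{stiff}), $\sum_je_j^0\le Cp$. Let $S_j$ be the region between $\gamma_j$ and $\gamma_j^0$, and put $V_j=2^jT_j$. Optimality of $\gamma_j$ and (\ref{area}) give
\begin{equation*}
 W^0(\gamma_j^0)-W^0(\gamma_j)\le\int_{S_j}|h|,\qquad |S_j|\le V_j(e_j+e_j^0).
\end{equation*}
Apply (\ref{stiff}) for the noise $\beta^0$ to the paths $\gamma_j$, and sum over $j$:
\begin{equation*}
 w\,\mathcal E\le6r\|\phi\|+Cwp,\qquad\phi\equiv\sum_jV_j^{-1/2}1_{S_j}.
\end{equation*}
Since $V_{j+1}\ge2V_j$, at each point $\phi$ is at most a constant times its first nonzero term. So $\|\phi\|^2\le C\sum_j|S_j|/V_j\le C(\mathcal E+p)$. Solving for $\mathcal E$ gives $p\,\mathcal E\le C(p^2+r^2)$, and (G2) proves (\ref{joint}).

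We now let the noise choose the times. Start from $T_{j_*}=T$. Given $T_j$, let $x_j$ be the least nonnegative integer for which
\begin{equation*}
 T_{j-1}\equiv2^{x_j/p-1}\,T_j\ \ge\ s_{2^{j-1}}^{2^j,T_j}.
\end{equation*}
Then $x_j\le p$, so $T_{j-1}\le T_j$ and the $T_j$ take finitely many values. By Lemma~\ref{l:order} and downward induction, $s_{2^j}^{m,T}\le T_j$ for every $j$. In particular,
\begin{equation}
 s_1^{m,T}\le T_0=(T/m)\,2^{M/p},\qquad M\equiv\sum_jx_j .
\label{envelope}
\end{equation}

Consider one possible sequence $(x_j)$. It fixes the $T_j$, and we put $\theta_j=2^{(x_j-1)/p-1}$. If this sequence occurs and $x_j\ge1$, then by minimality coordinate number $2^{j-1}$ of $\gamma_j$ exceeds $\theta_jT_j$. So $e_j\ge\theta_j-1/2\ge c(x_j-1)/p$, and $p\,\mathcal E\ge c(M-p^2)$. By (\ref{joint}), the sequence has probability at most $e^{-cM}$ whenever $M\ge Cp^2$. Summing over sequences, we find for a large enough constant $A$ that
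\begin{equation*}
 \Prob(M\ge Ap^2)\le e^{-cAp^2/2}\bigl(1-e^{-c/2}\bigr)^{-p^2}\le n^{-5}.
\end{equation*}
Together with (\ref{envelope}), this proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We first treat one scale. We claim that there are $\delta>0$ and $m_0$ such that for each $m\ge m_0$ some $k=k(m)\in[\delta m,(1-\delta)m]$ satisfies
\begin{equation}
 \Prob\bigl(s_k^{m,1}\ge k/m+\delta\kappa_m^{-2/3}\bigr)\ge\delta .
\label{onescale}
\end{equation}
Use Step 3 of the proof of Lemma~\ref{l:stiff} with $\theta=1/2$ and $\varepsilon=A\kappa^{-2/3}$. Here $A\ge1$ is a large constant, and $m_0$ is so large that $\varepsilon\le1/8$. Define
\begin{equation*}
 G(\gamma)=\frac1m\sum_k\min\Bigl\{\frac{(s_k-k/m)_+}{\varepsilon},\,1\Bigr\}\in[0,1].
\end{equation*}
The map $\psi^{-1}$ is $2$-Lipschitz, and $\psi^{-1}(s)\ge s+\frac\varepsilon2\min(s,1-s)$. By (\ref{area}), $\sum_k|\hat s_k-k/m|\le mD(\hat\gamma)+1$. Hence
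\begin{equation*}
 \E G(\gamma_\varepsilon)\ge\frac1{2m}\sum_k\min\Bigl(\frac km,1-\frac km\Bigr)-\frac{2(\bar D+1/m)}{\varepsilon}\ge\frac1{10}
\end{equation*}
if first $A$ and then $m_0$ are chosen large. The path $\gamma_\varepsilon$ is also nearly optimal. Indeed $W=2(W-\varepsilon W')-(W-2\varepsilon W')$ implies $W(\gamma_\varepsilon)\ge2Z_\varepsilon-Z_{2\varepsilon}$, and so
\begin{equation*}
 \E\bigl[Z-W(\gamma_\varepsilon)\bigr]\le\mu(1-2\chi_\varepsilon+\chi_{2\varepsilon})\le C_1\mu\varepsilon^2 .
\end{equation*}

Take the shift with $h_k=20C_1\mu\varepsilon/m$ on $(k/m,k/m+\varepsilon)$ and $h_k=0$ elsewhere. It adds $20C_1\mu\varepsilon^2G(\gamma)$ to the weight of every path $\gamma$. Its squared norm is the constant $400C_1^2\kappa^2\varepsilon^3=400C_1^2A^3$. Comparing the shifted optimal path $\gamma^h$ with $\gamma_\varepsilon$ gives
\begin{equation*}
 G(\gamma^h)\ge G(\gamma_\varepsilon)-\frac{Z-W(\gamma_\varepsilon)}{20C_1\mu\varepsilon^2}.
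\end{equation*}
Thus $\E G(\gamma^h)\ge1/20$. By (G3), $\E G(\gamma^{m,1})\ge6\delta$ for some constant $\delta>0$. For large $m$ the indices outside $[\delta m,(1-\delta)m]$ contribute at most $3\delta$ to $G$. So for some other index $k$ the minimum in the definition of $G$ has mean at least $3\delta$. That minimum is at least $\delta$ with probability at least $2\delta$, which proves (\ref{onescale}).

Now start from $(m^{(0)},T^{(0)})=(m,T)$ and put
\begin{equation*}
 m^{(i+1)}=k(m^{(i)}),\qquad
 T^{(i+1)}=T^{(i)}\Bigl(\frac{m^{(i+1)}}{m^{(i)}}+\delta\kappa_{m^{(i)}}^{-2/3}\Bigr).
\end{equation*}
Stop at the first index $f$ with $m^{(f)}<m_0$. For large $m$ we have $c\ln m\le f\le C\ln m$. By Lemma~\ref{l:kappa}, each step multiplies $T^{(i)}/m^{(i)}$ by at least $1+c/\sqrt{\ln m}$. Hence $T^{(f)}/2\ge(T/m)e^{c\sqrt{\ln m}}$.

For $i<f$ consider the event that coordinate number $m^{(i+1)}$ of $\gamma^{m^{(i)},T^{(i)}}$ is at least $T^{(i+1)}$. It has probability at least $\delta$. Consider also the event that the first coordinate of $\gamma^{m^{(f)},T^{(f)}}$ is at least $T^{(f)}/2$. Its probability is at least $c$, because $m^{(f)}<m_0$ and it occurs when all the rescaled $\beta_k(s)$ are uniformly close to $s$.

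These events are increasing by Lemma~\ref{l:order}. By (G4) they all occur with probability at least $c\delta^f\ge m^{-C}$. When they do, Lemma~\ref{l:order} gives successively $s_{m^{(i)}}^{m,T}\ge T^{(i)}$ for $1\le i\le f$, and then $s_1^{m,T}\ge T^{(f)}/2$.
\end{proof}

\section{Statistics of losses}

We return to the stationary route (\ref{model}) with $a_k=0$. We treat first the mean loss, then its variance, and finally the correlations between nodes.

\begin{theorem}\label{t:mean}
For all sufficiently large $n$, the total loss rate of the critical route satisfies
\begin{equation*}
 c\sqrt{\ln n}\le\ln\nu_n\le C\sqrt{\ln n}.
\end{equation*}
\end{theorem}

\begin{proof}[Proof of the upper bound]
Feed idleness into the head of the route at the constant rate
\begin{equation*}
 \nu=(\ln n)^2e^{C\sqrt{\ln n}/2},
\end{equation*}
where $C$ is the constant of Proposition~\ref{p:step}(a). We show that this removes almost all losses.

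Fix $m\le n$. Give the first $m$ nodes infinite buffers and start them empty at time $-H$. Then $\sigma_m\le H$, and Lemma~\ref{l:path} applies with $J(s)=\nu s$. Put $T=m(\ln n)^2/\nu^2$. If $2^iT<\sigma_m\le2^{i+1}T$ for some $i\ge0$, then
\begin{equation*}
 Z(m,2^{i+1}T)\ge W(\sigma)\ge\nu2^iT=2^{(i-1)/2}(\ln n)\sqrt{m\,2^{i+1}T}.
\end{equation*}
Since $\kappa_m\le C(\ln2n)^{3/4}$, (G1) bounds the probability of this by $2\exp(-c2^i\ln^2n)$. So $\Prob(\sigma_m>T)\le n^{-5}$ for large $n$.

If $\sigma_m\le T$, then $\sigma_1\le s_1^{m,T}$ by Lemma~\ref{l:order}. By Proposition~\ref{p:step}(a) and the choice of $\nu$, we have $s_1^{m,T}\le(\ln n)^{-2}$ except with probability $n^{-5}$. The probability that $\beta_1$ reaches $1/2$ in this time is at most $2\exp(-\ln^2n/8)$. The last claim of Lemma~\ref{l:path} now gives
\begin{equation}
 \Prob\bigl(Q_m(0)>1/2\bigr)\le n^{-4}.
\label{halffull}
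\end{equation}
By Lemma~\ref{l:comp} the same bound holds with buffers of size $1$. Letting $H\to\infty$, it holds in their stationary regime.

A loss at node $m$ during $(0,1/n]$ requires that $Q_m(0)>1/2$ or that $B_m$ oscillate by at least $1/2$ in that interval. Also, $\E L_m(0,1]^2\le C$ by comparison with an isolated buffer. The Cauchy--Schwarz inequality bounds the loss rate of node $m$ by $Cn(n^{-4}+e^{-cn})^{1/2}\le C/n$. By (\ref{cons}), link $n$ of the modified route is therefore idle at a rate of at most $\nu+C$. By Lemma~\ref{l:comp} the original route has less idleness, so $\nu_n\le\nu+C$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $c_0$ and $C_0$ be the constants of Proposition~\ref{p:step}(b). Put
\begin{equation*}
 m=\bigl\lfloor n^{1/(2C_0+8)}\bigr\rfloor,\qquad b=\lceil\ln^2m\rceil,\qquad H=mb,\qquad T=\frac{m}{4\nu_n^2}.
\end{equation*}
Since $\nu_n\ge1/2$, we have $4T\le H$ for large $n$. If $4\nu_n^2b\ge e^{c_0\sqrt{\ln m}}$, the required bound holds. So assume the opposite, that is,
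\begin{equation}
 (T/m)\,e^{c_0\sqrt{\ln m}}>b .
\label{assume}
\end{equation}

Consider the block of the last $m$ nodes, numbered backwards, with incoming idleness $J(s)=I_{n-m}(-s,0]$. Introduce four events.
\begin{enumerate}
\item[(i)] $J(4T)\le8\nu_nT=4\sqrt{mT}$.
\item[(ii)] $Z(m,4T)-Z(m,T)>4\sqrt{mT}$.
\item[(iii)] For each $r\le m$, node $r$ has a drop within $[-rb,-(r-1)b]$.
\item[(iv)] $s_1^{m,T}>b$.
\end{enumerate}
Event (i) has probability at least $1/2$ by Markov's inequality. It depends only on the upstream noise, so it is independent of the other three. The left side of (ii) has mean $\kappa_m\sqrt{mT}$ and is $3\sqrt{mT}$-Lipschitz, so (ii) fails with probability at most $2\exp[-c(\ln m)^{3/2}]$. Event (iii) fails with probability at most $me^{-cb}$. Event (iv) has probability at least $m^{-C_0}$, by (\ref{assume}). For large $n$, all four therefore occur with probability at least $m^{-C_0}/4$.

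Run a copy of the block with infinite buffers. Start it at time $-H$ from the true contents, and give it the true noise and the true incoming idleness. We claim that on (i)--(iv) one of its buffers exceeds $2$ during $[-H,0]$.

Suppose not. Then (iii) gives $\sigma_r\le rb$ for every $r$, so Lemma~\ref{l:path} applies. We must have $\sigma_m>T$, since otherwise (i) and (ii) would give
\begin{equation*}
 W(\sigma)-J(\sigma_m)\le Z(m,T)<Z(m,4T)-J(4T),
\end{equation*}
contrary to the maximality of $\sigma$. By Lemma~\ref{l:order} and (iv), it follows that $\sigma_1\ge s_1^{m,T}>b$. This contradicts $\sigma_1\le b$ and proves the claim.

By Lemma~\ref{l:comp}, each buffer of the copy holds at least as much as the true one, and the copy has less idleness. When one of its buffers exceeds $2$, its total content exceeds the true total by at least $1$. By (\ref{cons}), the true block has then lost at least $1$ since time $-H$. Taking means and using (\ref{concave}),
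\begin{equation*}
 m^{-C_0}/4\le H(\nu_n-\nu_{n-m})\le m^2b\,\nu_n/n .
\end{equation*}
For large $n$ this gives $\nu_n\ge n\,m^{-C_0-4}\ge\sqrt n$, which also implies the required bound.
\end{proof}

By (\ref{concave}), node $k$ loses data at a rate $\lambda_k\le\nu_k/k=k^{-1+o(1)}$. The exponent cannot be improved, since $\sum_k\lambda_k$ diverges. The divergence also shows that every $\lambda_k$ is positive.

We turn to fluctuations and abbreviate $L_k(t)=L_k(0,t]$ and $\Lambda_n(t)=\Lambda_n(0,t]$. By Lemma~\ref{l:comp}, the loss at any node in any time interval is an increasing functional of the noise. By (G4), any two such losses have nonnegative covariance. So $\Cov[L_i(t),L_j(t)]$ is nonnegative and superadditive in $t$, and
\begin{equation}
 K_{ij}\equiv\lim_{t\to\infty}\frac{\Cov[L_i(t),L_j(t)]}{t}=\sup_{t>0}\frac{\Cov[L_i(t),L_j(t)]}{t}\ge0 .
\label{K}
\end{equation}
The variable $L_i(1)$ has positive mean. It vanishes with positive probability, because the loss of an isolated buffer does. Hence $K_{ii}>0$. The next theorem shows, among other things, that the limits are finite.

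\begin{theorem}\label{t:var}
For the critical route, for all $n\ge1$ and $t\ge1$,
\begin{equation}
 c\,t\min\bigl(t,\,n/\nu_n\bigr)\le\Var\Lambda_n(t)\le t\min\bigl(C\nu_n^2t,\,n\bigr).
\label{var}
\end{equation}
For a single node, $\Var L_i(t)\le C\lambda_i\nu_it$.
\end{theorem}

\begin{proof}
\emph{The bound $nt$.} Suppose that a total amount $x\ge0$ is added to the inputs or to the initial contents. By Lemma~\ref{l:comp}, the losses and the final contents increase, while the idleness decreases. By (\ref{cons}), the total loss increases by at most $x$. The loss of a route started empty is therefore a $\sqrt{nt}$-Lipschitz functional, and it differs from the stationary loss by at most $n$. By (G1), $\Var\Lambda_n(t)\le(\sqrt{nt}+n)^2$. The limit in (\ref{K}) is a supremum, so $\Var\Lambda_n(t)\le nt$ for every $t$.

\emph{A single node.} Let $f_i(u)$ be the mean loss at node $i$ during $(0,u]$ when the route starts full. Cutting after the first node shows that $f_i(u)$ is nonincreasing in $i$. The preceding paragraph gives $\sum_{k\le i}f_k(u)\le i+\nu_iu$. Hence
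\begin{equation*}
 f_i(u)\le1+\nu_iu/i .
\end{equation*}
The excess of this loss over the stationary one is nondecreasing in time, is at most $i$, and stops growing at time $\tau_i$. By (\ref{couple}) we can choose $u_0=Ci$ with $i\,\Prob(\tau_i>u_0)\le1$. Then, for all $u$,
\begin{equation*}
 f_i(u)-\lambda_iu\le f_i(u_0)+1\le C\nu_i .
\end{equation*}
Given the past up to time $s$, the conditional mean of $L_i(s,t]$ is at most $f_i(t-s)$. Approximating the integral below by Riemann sums and using Fatou's lemma, we obtain
\begin{equation*}
 \E L_i(t)^2=2\,\E\int_0^tL_i(s,t]\,dL_i(s)\le2\lambda_i\int_0^tf_i(u)\,du\le\lambda_i^2t^2+C\lambda_i\nu_it .
\end{equation*}
This is the stated bound for one node.

\emph{The bound $C\nu_n^2t^2$.} For $i<j$, cutting after node $i$ bounds $L_j(t)$ by a variable that has mean $\lambda_{j-i}t$ and is independent of $L_i(t)$. So $\E[L_i(t)L_j(t)]\le\lambda_i\lambda_{j-i}t^2$. Summing over pairs and adding the single-node variances gives
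$\Var\Lambda_n(t)\le2\nu_n^2t^2+C\nu_n^2t$.

\emph{The lower bound.} First let $100\le t\le n/\nu_n$, and put $m=\lfloor t/100\rfloor$. Then $m<n$. Cut the route after node $m$, and let primes refer to the nodes $m+1,\dots,n$ of the cut route. Their total loss $\Lambda'(t)$ is independent of $\Gamma=\sum_{k\le m}B_k(0,t]$. By (\ref{cons}),
\begin{equation}
 \Lambda_n(t)=\Lambda'(t)+\Gamma+R,\qquad R\equiv(I_n-I_n')(0,t]-(Y_n-Y')(0,t].
\label{split}
\end{equation}
The first term of $R$ is nonnegative. Its mean is $(\nu_n-\nu_{n-m})t$, which is at most $m$ by (\ref{concave}). For the second term we use $Q_k'\ge Q_k$ and $\E Q_k'=\E Q_{k-m}$. At any fixed time,
\begin{equation*}
 \E|Y_n-Y'|\le m+\sum_{k=m+1}^n(\E Q_{k-m}-\E Q_k)\le2m .
\end{equation*}
Thus $\E|R|\le5m\le\sqrt{mt}/2$. Multiplying (\ref{split}) by $\sgn\Gamma$, which has mean $0$ and variance $1$, gives
\begin{equation*}
 \bigl[\Var\Lambda_n(t)\bigr]^{1/2}\ge\E\bigl[\Lambda_n(t)\sgn\Gamma\bigr]\ge\E|\Gamma|-\E|R|
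 \ge\Bigl(\sqrt{2/\pi}-\tfrac12\Bigr)\sqrt{mt}\ge ct .
\end{equation*}

For general $t\ge1$ put $t_*=\min(t,n/\nu_n)$. If $t_*\ge100$, superadditivity gives
$\Var\Lambda_n(t)\ge\lfloor t/t_*\rfloor\Var\Lambda_n(t_*)\ge ctt_*$. If $t_*<100$, it is enough to use $\Var\Lambda_n(t)\ge\lfloor t\rfloor\Var L_1(1)\ge ct$.
\end{proof}

At long times the single-node variances add up to at most $C\nu_n^2t$, whereas the total variance is at least $cnt/\nu_n$. By Theorem~\ref{t:mean}, almost all of the variance must come from correlations between distant nodes.

\begin{theorem}\label{t:corr}
Let $\rho_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$ be the long-time correlation coefficient of the losses at nodes $i$ and $j$ of the critical route. Then $\rho_{ij}\ge0$, and for all sufficiently large $n$,
\begin{equation}
 \frac1{n^2}\sum_{i,j\le n}\rho_{ij}\ge\frac{c}{\nu_n^{6}}\ge e^{-C\sqrt{\ln n}} .
\label{corr}
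\end{equation}
For $d\ge1$, the pairs with $|i-j|\le d$ contribute at most a fraction $Cd\,\nu_n^3/n$ of the total $\sum_{i,j\le n}K_{ij}$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:var} gives $\sum_{i\le n}K_{ii}\le C\nu_n^2$ and $\sum_{i,j\le n}K_{ij}\ge cn/\nu_n$. By the Cauchy--Schwarz inequality and $0\le\rho_{ij}\le1$,
\begin{equation*}
 \frac{cn}{\nu_n}\le\sum_{i,j}\rho_{ij}\sqrt{K_{ii}K_{jj}}
 \le\Bigl(\sum_{i,j}\rho_{ij}^2\Bigr)^{1/2}\sum_iK_{ii}
 \le C\nu_n^2\Bigl(\sum_{i,j}\rho_{ij}\Bigr)^{1/2}.
\end{equation*}
Together with Theorem~\ref{t:mean}, this proves (\ref{corr}). Since $K_{ij}\le(K_{ii}+K_{jj})/2$, the pairs with $|i-j|\le d$ contribute at most $(2d+1)\sum_iK_{ii}\le Cd\nu_n^2$.
\end{proof}

\section{Discussion and Conclusion}\label{s:disc}

A single critical buffer forgets its losses in a time of order one \cite{SCYL}. A critical route remembers them much longer. By Theorem~\ref{t:var}, the standard deviation of the time-averaged total loss rate stays above a positive constant for all times from $1$ to $n/\nu_n=n^{1-o(1)}$. The correlations also extend over $n^{1-o(1)}$ nodes. By Theorem~\ref{t:corr}, for any fixed $\alpha>0$ the pairs closer than $n^{1-\alpha}$ carry a vanishing part of the variance, and no bound of the form $\rho_{ij}\le C|i-j|^{-\alpha}$ can hold. On such a route the losses met by a connection at different routers cannot be treated as independent.

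The law (\ref{main}) also controls the response to overload. Restore the drifts $a_k$ in (\ref{model}). The total loss rate is then $\sum_ka_k$ plus the idleness rate of the last link. If all $a_k\ge0$, Lemma~\ref{l:comp} shows that this idleness rate is at most $\nu_n$. If all $a_k\le0$, the same lemma shows that the loss rate itself is at most $\nu_n$. For a common drift $a$ we obtain
\begin{equation}
 0\le\frac{\E\Lambda_n(1)}{n}-\max(a,0)\le\frac{\nu_n}{n}=n^{-1+o(1)} .
\end{equation}
The onset of losses, which for one buffer is rounded over $|a|\sim1$, thus becomes a sharp corner on a long route.

A local overload, on the other hand, has a limited effect on mean losses. Let $a_i$ be arbitrary and all other drifts zero. The upstream nodes are unaffected. Cutting after node $i$ shows that node $i+d$ loses data at a rate of at most $\lambda_d\le d^{-1+o(1)}$. All the downstream nodes together lose it at a rate of at most $\nu_n$, however large $a_i$ is.

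The same comparison applies to merging networks. Consider a tree of $n$ such nodes with $l$ leaves, in which all traffic flows towards the root and every link is critically loaded. At each node other than a leaf, keep the idleness of one incoming link and delete that of the others. This can only increase the losses, and it splits the tree into $l$ routes. The sequence $\nu_n$ is concave and increasing, and each leaf is an isolated buffer. So the total loss rate of the tree lies between $l/2$ and $l\,\nu_{\lceil n/l\rceil}$. Up to a factor that grows more slowly than any power of $n/l$, it is set by the number of leaves alone.

These results concern the Brownian model with independent inputs of equal variance and no feedback. We have not proved that a packet-level model approximates it uniformly in $n$. The lower bound (\ref{corr}) is an average over pairs, and we have no such bound for a prescribed pair of nodes. It also remains open whether $\ln\nu_n/\sqrt{\ln n}$ converges, and how these correlations change when the sources react to losses, as they do under TCP.

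In summary, connecting critical buffers in series changes the statistics of their losses qualitatively. The idleness passed from link to link reduces the total loss rate from order $n$ to $\exp[\Theta(\sqrt{\ln n})]$. The long-time variance per unit time nevertheless remains $n^{1-o(1)}$, and it is carried almost entirely by correlations between distant nodes.

\end{document}
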